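\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{ass}{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ES}{\mathit{ES}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Conditional Tail-Related Risk Estimation at All Horizons\\ Using Empirical Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Zhang, Zhao and Shen (2018) stated a central limit theorem for two-step estimators of the one-period conditional value at risk (VaR) and expected shortfall (ES) of a linear GARCH series with more than four moments. We treat the cumulative returns over all holding periods at once. The fitted recursion is driven by residuals that are weighted by empirical likelihood so as to have mean zero. At fixed horizons, we prove a root-$n$ limit theorem with no moment condition on the returns. If the returns have a finite variance and the innovations a finite fourth moment, the convergence is uniform over all horizons, including those longer than the sample. This yields one confidence band for the whole term structure of VaR and ES. Both moment conditions are necessary: if either fails, no estimator of the term structure of ES is locally uniformly root-$n$ consistent.
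\end{abstract}

\section{Introduction}

Market risk is usually reported through value at risk (VaR), a quantile of the return, and expected shortfall (ES), the mean of the return below that quantile. Both refer to a holding period. Models are typically fitted to daily data, while the risk is wanted for ten days, a quarter or a year. The object of interest is therefore a term structure: the conditional VaR and ES of $Y_{n+1}+\dots+Y_{n+h}$ as functions of $h$.

Semiparametric methods for conditional risk fall into two groups. The first models a quantile or an expectile directly (Engle and Manganelli, 2004; Taylor, 2008). The second estimates the volatility and then takes the tail from the standardised residuals. Wu et al.\ (2018) belongs to the second group. In the linear GARCH model studied by Xiao and Koenker (2009), they estimate the volatility by composite asymmetric least squares (CALS) and the innovation tail by empirical likelihood. Their main result, Theorem 4.10, asserts root-$n$ asymptotic normality of the conditional VaR and ES for $h=1$, assuming $\E|Y_t|^{4+\delta}<\infty$.

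The one-period theory of two-step estimators is now well developed. Gao and Song (2008) and Francq and Zako\"ian (2015) derived limit laws for estimators based on quasi-likelihood residuals; see also Wang and Zhao (2016). Linton et al.\ (2012) weighted the residuals by empirical likelihood, and Beutner et al.\ (2024) justified a bootstrap. Fernandes et al.\ (2026) and Ma et al.\ (2026) treat conditional expectiles, the latter uniformly in the level. These results rest on the fact that a one-period risk is an affine function of a risk of the innovation.

No such formula is available for $h\ge2$. The usual practice is filtered historical simulation, in which resampled residuals are fed through the fitted recursion (Barone-Adesi et al., 1999). The closest theory is that of M\"uller et al.\ (2006). They estimate conditional distributions and quantiles at a fixed lag in autoregressions with additive innovations, using smoothed residuals with empirical likelihood weights. We take the idea of weighting from them and from Linton et al.\ (2012). We know of no published limit theorem for the VaR or ES of a cumulative GARCH return estimated in this way, even for fixed $h\ge2$. Growing horizons bring a further difficulty, because the errors made in the $h$ periods add up.

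In this article, we prove a functional limit theorem that is uniform over all $h\ge1$ and over compact sets of levels (Theorem \ref{main}). Its moment conditions, $\E Y_t^2<\infty$ and $\E\ep_t^4<\infty$, are weaker than the one that Wu et al.\ (2018) impose for $h=1$, and neither can be dropped for any estimator (Theorem \ref{nec}). For bounded horizons, strict stationarity and $\E\ep_t^2<\infty$ suffice (Theorem \ref{fixed}). We also obtain a simultaneous confidence band (Corollary \ref{band}). In exchange, we ask for a continuous innovation density with mild regularity, where Wu et al.\ (2018) state only boundedness and positivity at the quantile.

Section 2 describes the risks and the issues to be resolved. Section 3 defines the estimator, Section 4 states its asymptotic properties, and Section 5 concludes. The proofs are in the appendix.

\section{Review of the risks, potential issues and motivation}

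\subsection{Two tail-related risks}

For an integrable return $S$ and $\alpha\in(0,1)$, let $Q_\alpha(S)=\inf\{z:P(S\le z)\ge\alpha\}$ and
\begin{equation}\label{es}
\ES_\alpha(S)=\frac1\alpha\int_0^\alpha Q_y(S)\,dy=\max_z\Big\{z-\frac1\alpha\E(z-S)_+\Big\}.
\end{equation}
The maximum is attained at $Q_\alpha(S)$ (Rockafellar and Uryasev, 2002). The letter $R$ stands for either $Q$ or $\ES$.

\subsection{Multi-period risk under the GARCH framework}

Consider the linear GARCH$(p,q)$ model
\begin{equation}\label{garch}
Y_t=\sigma_t\ep_t,\qquad \sigma_t=\beta_0+\sum_{i=1}^p\beta_i\sigma_{t-i}+\sum_{j=1}^q\gamma_j|Y_{t-j}|,
\end{equation}
where the $\ep_t$ are i.i.d.\ with distribution function $F$. The parameter is $\theta=(\beta_0,\gamma_1,\dots,\gamma_q,\beta_1,\dots,\beta_p)^T$, with true value $\theta_0$. The ARCH$(\infty)$ form of the volatility is $\sigma_t(\theta)=a_0(\theta)+\sum_{j\ge1}a_j(\theta)|Y_{t-j}|$, where
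\[
a_0=\frac{\beta_0}{1-\sum_{i\ge1}\beta_i},\qquad \sum_{j\ge1}a_jz^j=\frac{\sum_j\gamma_jz^j}{1-\sum_{i\ge1}\beta_iz^i}.
\]

A \emph{forecast model} $(b,\theta,H)$ consists of a positive sequence $b=(b_t)_{t\ge1}$, a parameter $\theta$ and a distribution $H$. With $\eta_1,\eta_2,\dots$ drawn independently from $H$, it generates
\begin{equation}\label{fm}
s_t=b_t+\sum_{j=1}^{t-1}a_j(\theta)s_{t-j}|\eta_{t-j}|,\qquad S_h=\sum_{t=1}^hs_t\eta_t .
\end{equation}
Write $R_{h,\alpha}(b,\theta,H)=R_\alpha(S_h)$. The past up to time $n$ enters through
\[
b^{(n)}_t(\theta)=a_0(\theta)+\sum_{j\ge t}a_j(\theta)|Y_{n+t-j}|.
\]
The conditional risk of $Y_{n+1}+\dots+Y_{n+h}$ given that past is
\[
R^{(n)}_{h,\alpha}=R_{h,\alpha}\big(b^{(n)}(\theta_0),\theta_0,F\big).
\]

\subsection{Motivation}

\textbf{The first issue is the limit law at $h=1$.} The matrices $\Lambda_1,\Lambda_2$ in Theorem 4.10 of Wu et al.\ (2018) contain the factor $\E[z_t\ep_t/\sigma_t]$, with $z_t$ predictable, and this factor is zero. The variance stated there thus has no term for the sampling error of the residual quantile or tail mean. We derive the limit afresh and do not use that theorem.

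\textbf{The second issue is the accumulation of errors.} The empirical likelihood of Wu et al.\ (2018) has two equations for two unknowns, so it does not impose $\E\ep_t=0$ on the residuals. Their mean is of order $n^{-1/2}$. It shifts $S_h$ by an amount of order $hn^{-1/2}$, whereas the risk is of order $h^{1/2}$. We therefore use empirical likelihood to impose the zero mean.

\section{Combination of volatility estimation and empirical likelihood}

\subsection{Volatility estimation}

We observe $Y_{1-m},\dots,Y_n$, where the first $m=\lceil\log^2n\rceil$ values start the recursion. Let $\tilde\sigma_t(\theta)$ and $\tilde b^{(n)}(\theta)$ be $\sigma_t(\theta)$ and $b^{(n)}(\theta)$ with the unobserved returns set to zero. Any asymptotically linear estimator $\hat\theta$ may be used. One choice, under the normalisation $\E|\ep_t|=1$, is the quasi-likelihood estimator
\begin{equation}\label{qmle}
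\hat\theta=\arg\min_{\theta\in\Theta}\sum_{t=1}^n\big\{\log\tilde\sigma_t(\theta)+|Y_t|/\tilde\sigma_t(\theta)\big\}.
\end{equation}

\subsection{Empirical likelihood for the innovation distribution}

Put $\hat\ep_t=Y_t/\tilde\sigma_t(\hat\theta)$. Maximising $\prod p_t$ over probability vectors with $\sum p_t\hat\ep_t=0$ gives $p_t=n^{-1}(1+\hat\lambda\hat\ep_t)^{-1}$, where $\hat\lambda$ is the Lagrange multiplier (Owen, 1990). Let
\[
\hat F(x)=\sum_{t=1}^np_tI(\hat\ep_t\le x).
\]

\subsection{Estimating the term structure of risk}

The estimator is
\begin{equation}\label{est}
\hat R_{h,\alpha}=R_{h,\alpha}\big(\tilde b^{(n)}(\hat\theta),\hat\theta,\hat F\big).
\end{equation}
It is well defined with probability tending to one. It uses no smoothing and can be computed to any accuracy by simulating (\ref{fm}). Multiplying $(\hat\beta_0,\hat\gamma_1,\dots,\hat\gamma_q)$ by a constant leaves it unchanged, so the scale normalisation of $\ep_t$ is immaterial.

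\section{Asymptotic properties of the estimator}

Weak convergence, written $\Rightarrow$, is understood as in van der Vaart and Wellner (1996).

\subsection{Asymptotic properties of the weighted residual distribution}

\begin{ass}
A1. All coordinates of $\theta_0$ are positive, and $\{Y_t\}$ is a strictly stationary, non-anticipative solution of (\ref{garch}).
\end{ass}

\begin{ass}
A2. $\E\ep_t=0$ and $\kappa=\E\ep_t^2<\infty$. The law $F$ has a continuous density $f$, the set $\{f>0\}$ is an interval, and $xf(x)\to0$ as $|x|\to\infty$.
\end{ass}

\begin{ass}
A3. $\sqrt n(\hat\theta-\theta_0)=n^{-1/2}\sum_{t=1}^n\zeta_t+o_p(1)$, where $\zeta_t=\zeta(\ep_t,\ep_{t-1},\dots)$ is square integrable and $\E[\zeta_t\mid\ep_s,s<t]=0$.
\end{ass}

Let $D_t=\partial_\theta\log\sigma_t(\theta_0)$, $\bar D=\E D_t$ and $J=\E D_tD_t^T$. Assumption A3 costs no further moments. Indeed, (\ref{qmle}) is the Gaussian quasi-likelihood estimator for an ordinary GARCH process whose squares are $|Y_t|$. Suppose that $\sum\gamma_jz^j$ and $1-\sum_{i\ge1}\beta_iz^i$ are coprime, and that $\theta_0$ is interior to a compact set $\Theta$ of nonnegative parameters with $\beta_0>0$ and $\sum_{i\ge1}\beta_i<1$. Under A1--A2, Theorem 2.2 of Francq and Zako\"ian (2004) and its proof then give A3 with $\zeta_t=J^{-1}D_t(|\ep_t|-1)$. A CALS first step is covered whenever it satisfies A3.

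For a bounded function $\Delta$, put $I_j\Delta(x)=\int_0^xy^j\Delta(y)\,dy$ and
\begin{align*}
\|\Delta\|_{[1]}&=\sup|\Delta|+\sup|I_0\Delta|,\\
\|\Delta\|_{[2]}&=\|\Delta\|_{[1]}+\sup|I_1\Delta|+\sup_{M\ge0}(1+M)\int_{|x|>M}|\Delta(x)|\,dx .
\end{align*}
For a distribution $H$, let $H^\circ$ be its convolution with the uniform law on $[-n^{-4/5},n^{-4/5}]$. This smoothing is only a device of the proofs. The \emph{state} at time $n$ is $X_n=(b^{(n)}(\theta_0),\partial_\theta b^{(n)}(\theta_0))$. It is a convergent sequence of vectors, viewed in the supremum norm, and its law does not depend on $n$.

\begin{lem}\label{res}
Suppose that A1--A3 hold, $l\in\{1,2\}$ and $\E|\ep_t|^{2l}<\infty$. Then, in the norm $\|\cdot\|_{[l]}$,
\begin{multline}\label{expF}
\sqrt n(\hat F-F)(x)=\frac1{\sqrt n}\sum_{t=1}^n\Big\{I(\ep_t\le x)-F(x)-\frac{\ep_t}{\kappa}\E[\ep I(\ep\le x)]\\
+xf(x)\bar D^T\zeta_t\Big\}+o_p(1).
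\end{multline}
Moreover $(X_n,\sqrt n(\hat\theta-\theta_0),\sqrt n(\hat F-F))\Rightarrow(X,\dot\theta,\dot F)$, where $(\dot\theta,\dot F)$ is a tight centred Gaussian element independent of $X$ and $\dot F$ is continuous. Finally, $\int|x|^{2l}d\hat F=O_p(1)$, and the total variation distance between $\hat F^\circ$ and $F$ is $o_p(1)$.
\end{lem}

\subsection{Asymptotic properties of the risk estimators}

Fix a compact interval $\mathcal A\subset(0,1)$ and define
\[
Z_n(R,h,\alpha)=\sqrt{n/h}\,\big(\hat R_{h,\alpha}-R^{(n)}_{h,\alpha}\big),\qquad R\in\{Q,\ES\},\ h\ge1,\ \alpha\in\mathcal A .
\]
To describe the limit, fix a state $X=(b,\partial b)$. In the forecast model $(b,\theta_0,F)$, let $g_h$ be the density of $S_h$ and $Q=Q_\alpha(S_h)$. Put $\ell(y)=-I(y\le Q)/g_h(Q)$ for VaR and $\ell(y)=-(Q-y)_+/\alpha$ for ES. Let
\[
\psi(x)=\sum_{k=1}^h\E[\ell(S_h)\mid\eta_k=x],\qquad
\nabla=\partial_\vartheta R_{h,\alpha}(b+\vartheta^T\partial b,\theta_0+\vartheta,F)\big|_{\vartheta=0}.
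\]
Write $\psi^\perp(x)=\psi(x)-\E\psi(\ep)-\kappa^{-1}x\,\E[\ep\psi(\ep)]$, and let $\bar\theta$ be $\theta_0$ with $\beta_1,\dots,\beta_p$ replaced by zero. The influence variable is
\begin{equation}\label{IF}
\Upsilon(R,h,\alpha)=h^{-1/2}\big\{\psi^\perp(\ep_1)+\nabla^T(\zeta_1-\bar\theta\bar D^T\zeta_1)\big\},
\end{equation}
where $(\ep_1,\zeta_1)$ is taken independent of $X$. Let $Z$ be the process that, given $X$, is centred Gaussian with the covariance of $\Upsilon$.

\begin{thm}\label{fixed}
Under A1--A3, for every $h_0<\infty$, $(X_n,Z_n)\Rightarrow(X,Z)$ in the supremum norm over $R$, $h\le h_0$ and $\alpha\in\mathcal A$. The same holds for equal weights $p_t=1/n$, with $\psi-\E\psi(\ep)$ in place of $\psi^\perp$.
\end{thm}

For the estimator (\ref{qmle}), the identities $\bar\theta^TD_t=1$ and $J\bar\theta=\bar D$ show that the two terms of (\ref{IF}) are uncorrelated. The conditional variance of $Z(R,h,\alpha)$ is then
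\[
h^{-1}\big\{\Var\psi^\perp(\ep)+\Var(|\ep|)\,\nabla^T(J^{-1}-\bar\theta\bar\theta^T)\nabla\big\}.
\]
Its first term is the sampling error discussed in Section 2.3. The weighting can only reduce it.

To let the horizon grow, we need two more conditions.

\begin{ass}
B1. $\E Y_t^2<\infty$ and $\E\ep_t^4<\infty$.
\end{ass}

\begin{ass}
B2. The sum $\omega$ of the moduli of continuity of $f(x)$ and $xf(x)$ satisfies $\omega(y)\log(1/y)\to0$ as $y\downarrow0$.
\end{ass}

H\"older continuity of any order implies B2, so the normal, Student and Laplace densities qualify. Put $\mu=\E|\ep_t|$. By Lemma \ref{stab}, $v=\E Y_t^2$ is a continuously differentiable function of $(\theta,\mu,\kappa)$. Let $\psi_\infty(x)=|x|\,\partial_\mu v+x^2\partial_\kappa v$, and let $\mathcal N$ be a standard normal variable. The main result follows.

\begin{thm}\label{main}
Under A1--A3 and B1--B2, $(X_n,Z_n)\Rightarrow(X,Z)$ in the supremum norm over $R\in\{Q,\ES\}$, \textbf{all} $h\ge1$ and $\alpha\in\mathcal A$. As $h\to\infty$, $Z(R,h,\alpha)\to\sqrt v\,R_\alpha(\mathcal N)\,W$ uniformly in $\alpha$, almost surely. Here $W$ is centred normal and independent of $X$, and
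\[
\Var W=\frac1{4v^2}\Var\big\{\psi_\infty^\perp(\ep_1)+(\partial_\theta v)^T(\zeta_1-\bar\theta\bar D^T\zeta_1)\big\}.
\]
If $R_\alpha(\mathcal N)\ne0$, then for every sequence $h_n\to\infty$, however slow or fast,
\[
\sqrt n\,\big(\hat R_{h_n,\alpha}/R^{(n)}_{h_n,\alpha}-1\big)\Rightarrow W .
\]
\end{thm}

The last assertion does not follow from separate normal approximations of the true and the fitted law. Those have errors of order $h^{-1/2}$ in general, which exceed $n^{-1/2}$ when $h=o(n)$.

\begin{rem}
Theorem \ref{main} is false for equal weights. The residual mean $\bar\ep$ is nonzero with probability tending to one. The fitted $S_h$ is then $\bar\ep\sum_{t\le h}s_t$ plus a martingale of size $O(\sqrt h)$ in $L^2$, by Lemma \ref{stab}. Since $s_t\ge a_0(\hat\theta)$, its quantiles grow linearly in absolute value, and $\sup_h|Z_n(Q,h,\alpha)|=\infty$.
\end{rem}

For inference, suppose that statistics $\hat\zeta_t$ satisfy $n^{-1}\sum|\hat\zeta_t-\zeta_t|^2=o_p(1)$. For (\ref{qmle}), the plug-in version of $J^{-1}D_t(|\ep_t|-1)$ does so. Draw $w_1,\dots,w_n$ independently and uniformly from $\{0,2\}$. Recompute (\ref{est}) with $\hat\theta+n^{-1}\sum(w_t-1)\hat\zeta_t$ in place of $\hat\theta$, using only the residuals with $w_t=2$ in the empirical likelihood. Repeat this $B$ times to obtain $\hat R^{1},\dots,\hat R^{B}$. Let $T_{(1)}\le\dots\le T_{(B)}$ be the ordered values of $\sup_{R,h,\alpha}h^{-1/2}|\hat R^{j}_{h,\alpha}-\hat R_{h,\alpha}|$.

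\begin{cor}\label{band}
Under the assumptions of Theorem \ref{main}, for fixed $1\le i\le B$,
\[
P\Big(|\hat R_{h,\alpha}-R^{(n)}_{h,\alpha}|\le\sqrt h\,T_{(i)}\ \text{ for all }R,\ h\ge1,\ \alpha\in\mathcal A\Big)\to\frac i{B+1}.
\]
\end{cor}

\subsection{Necessity of the moment conditions}

A lower bound must exclude estimators that simply guess the true model. Consider $\theta_n=\theta_0+O(n^{-1/2})$ and laws $F_n$ with densities $f(1+n^{-1/2}d_n)$, where $d_n$ is smooth with compact support and
\[
|d_n|\le\sqrt n/2,\qquad \int d_nf=\int xd_nf=0,\qquad \int d_n^2f\le1 .
\]
Let the unobserved past follow the true model, and from time $1-m$ on let $Y_t=\sigma_t(\theta_n)\ep_t$ with $\ep_t\sim F_n$. We call this sequence a \emph{local alternative} if the laws of $(Y_t)_{t\le n}$ are contiguous to the true ones. The true model is one such sequence. Under a local alternative, the target $R^{(n)}_{h,\alpha}$ is $R_{h,\alpha}(b^{(n)}(\theta_n),\theta_n,F_n)$.

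\begin{thm}\label{nec}
Suppose that A1--A3 and B2 hold, and fix $\alpha\in(0,1)$. There is an estimator $\check\ES$ with
\begin{equation}\label{rel}
\sup_{h\ge1}\big|\check\ES_{h,\alpha}/\ES^{(n)}_{h,\alpha}-1\big|=O_p(n^{-1/2})
\end{equation}
under every local alternative if and only if B1 holds. In that case (\ref{est}) is such an estimator. If $\E Y_t^2=\infty$, no estimator achieves even $o_p(1)$ in (\ref{rel}) under every local alternative.
\end{thm}

For example, the $t(4)$ innovations used in the simulations of Wu et al.\ (2018) are covered by Theorem \ref{fixed} at every fixed horizon. By Theorem \ref{nec}, they admit no root-$n$ rate that is uniform in the horizon.

\section{Conclusion and further discussion}

One fitted model and one moment constraint give root-$n$ inference on conditional VaR and ES at all horizons simultaneously, under moment conditions that cannot be weakened. At long horizons, the relative error is to first order the same for both risks and all levels. It is the relative error in the stationary standard deviation.

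The proof uses two features of (\ref{garch}). The volatility does not depend on the signs of the innovations, and the cumulative return is piecewise linear in each innovation. Models with leverage lack the first feature and are not covered. We have also not treated levels $\alpha\to0$, and we make no claim of semiparametric efficiency.

\appendix
\section{Proof}

Throughout, $C,c>0$ and $\rho\in(0,1)$ are constants that may change from line to line, and $\|\cdot\|_r$ is the $L^r$ norm.

Since $\sigma_t$ is the conditional variance of an ordinary GARCH process, the following facts hold under A1--A2 (Bougerol and Picard, 1992; Berkes et al., 2003; Francq and Zako\"ian, 2004). The stationary solution is unique and ergodic, and it is the limit of the backward iterations of (\ref{garch}). We have $\sum_{i\ge1}\beta_i<1$, and $\E|Y_t|^y<\infty$ for some $y>0$. On a small ball around $\theta_0$, the coefficients $a_j$ and their first two derivatives are $O(\rho^j)$. The suprema over this ball of the first two derivatives of $\log\sigma_t(\theta)$ have moments of all orders.

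\subsection{Proof of Lemma \ref{res}}

The supremum-norm part follows the usual treatment of residual empirical processes; compare Berkes and Horv\'ath (2003). We include the bootstrap version. Let the $w_t$ be either all equal to one or as in Corollary \ref{band}. Suppose that A3 holds with $w_t\zeta_t$ in place of $\zeta_t$, and use only the residuals with $w_t\ne0$. We prove (\ref{expF}) with the $t$-th summand multiplied by $w_t$. Let $\tilde F$ and $F^w$ be the empirical distribution functions of the retained residuals and of the corresponding innovations.

\emph{The residual process.} Let $\vartheta$ range over a fixed ball, and put $r_t(\vartheta)=\tilde\sigma_t(\theta_0+\vartheta/\sqrt n)/\sigma_t$, so that the residuals are $\ep_t/r_t$. By the facts above and the choice of $m$, with probability tending to one we have for all $t\le n$ and all $\vartheta$
\begin{equation}\label{rt}
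|D_t|\le n^{0.01},\qquad|r_t-1-\vartheta^TD_t/\sqrt n|\le n^{-0.9},\qquad|\partial_\vartheta r_t|\le1 .
\end{equation}
These conditions are predictable. We set $r_t\equiv1$ at the times when they fail, so that $|r_t-1|\le n^{-0.4}$ always, for large $n$.

We use the inequality of Freedman (1975): a martingale with increments bounded by $C$ and predictable variation at most $V$ exceeds $y$ in absolute value with probability at most $2\exp\{-y^2/(2V+2Cy)\}$. Condition on the weights and apply it to the compensated versions of
\[
\sum_tw_t\{I(\ep_t\le xr_t)-I(\ep_t\le x)\}\quad\text{and}\quad\sum_tw_tI(x<\ep_t/r_t\le x'),
\]
where $0<x'-x\le3n^{-0.8}$. As $xf(x)$ and $f$ are bounded, the predictable variations are $O(n^{0.6})$ and $O(n^{0.2})$. The martingales are thus at most $n^{0.4}$ and $n^{0.15}$ in absolute value, outside an event of probability $O(e^{-cn^{0.1}})$.

Take a union bound over grids of mesh $n^{-3}$ for $\vartheta$ and $n^{-2}$ for $x,x'\in[-n,n]$. For $|x|\le n-1$, every $xr_t(\vartheta)$ lies between $x_-r_t(\vartheta')$ and $x_+r_t(\vartheta')$, for grid points that do not depend on $t$ and satisfy $x_+-x_-\le Cn^{-2}$. With probability tending to one, no innovation or residual exceeds $n-1$ in absolute value. Monotonicity and the equicontinuity of $\sqrt n(F^w-F)$ therefore extend the estimates to all $x$ and $\vartheta$.

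By A2, $F(xy)-F(x)=(y-1)\{xf(x)+o(1)\}$ uniformly in $x$ as $y\to1$. Evaluating the compensators by (\ref{rt}) and the ergodic theorem gives, uniformly in $\vartheta$,
\begin{equation}\label{supres}
\sup_x\big|\sqrt n(\tilde F-F^w)(x)-xf(x)\bar D^T\vartheta\big|=o_p(1).
\end{equation}
It also shows that the density of $\tilde F^\circ$ converges to $f$ locally uniformly, in probability. By uniformity we may take $\vartheta=\sqrt n(\hat\theta-\theta_0)$.

\emph{The weights.} From (\ref{rt}) and $\E[\ep_tD_t]=0$,
\[
\int x\,d\tilde F=\frac1n\sum_tw_t\ep_t+o_p(n^{-1/2}),\qquad\int x^2d\tilde F=\kappa+o_p(1),\qquad\max_t|\hat\ep_t|=o_p(\sqrt n).
\]
The constraint reads $\int x\,d\tilde F=\hat\lambda\int x^2(1+\hat\lambda x)^{-1}d\tilde F$. As in Owen (1990), it gives first $|\hat\lambda|/(1+|\hat\lambda|\max|\hat\ep_t|)=O_p(n^{-1/2})$, and then $\hat\lambda=(n\kappa)^{-1}\sum w_t\ep_t+o_p(n^{-1/2})$. Hence
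\[
d\hat F=\{1-\hat\lambda x(1+o_p(1))\}\,d\tilde F,
\]
with the $o_p(1)$ uniform over the residuals and $\max|\hat\lambda\hat\ep_t|=o_p(1)$. This proves (\ref{expF}) in the supremum norm, and the moment bound. It also shows that the density of $\hat F^\circ$ converges to $f$ locally uniformly, hence in $L^1$.

\emph{The other parts of the norm.} These are bounded by $C\int(1+|x|)^{l-1}|\Delta|$. Since $\sqrt n|\hat\ep_t-\ep_t|\le O_p(1)(1+|D_t|)|\ep_t|$, we have
\[
\sqrt n\int_{|x|>M}(1+|x|)^{l-1}|\hat F-F^w|\le\frac{O_p(1)}n\sum_t(1+|D_t|)(1+|\ep_t|)^{l+1}I(|\ep_t|>M/2).
\]
As $l+1\le2l$, the mean of each summand tends to zero as $M\to\infty$. The functions $xf(x)$ and $\E[\ep I(\ep\le x)]$ are integrable against $(1+|x|)^{l-1}$. So (\ref{expF}) holds in $\|\cdot\|_{[l]}$.

\emph{Weak convergence.} Let $\Delta(x)=n^{-1/2}\sum w_t\{I(\ep_t\le x)-F(x)\}$. On each half-line, $\Delta$ and $I_j\Delta$, $j<l$, are empirical processes indexed by pointwise ordered classes with envelope $C(1+|\ep|)^l$. These classes are VC-subgraph, hence Donsker. For $M\ge M_0\ge1$, the Cauchy--Schwarz inequality gives
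\begin{equation}\label{tail}
\Big\{(1+M)\int_{|x|>M}|\Delta|\Big\}^2\le4\int_{|x|>M_0}|x|^3\Delta^2 .
\end{equation}
The mean of the right side is at most $8\int_{|x|>M_0}|x|^3F(1-F)$, which tends to zero as $M_0\to\infty$ when $\E\ep^4<\infty$. The same holds for the limiting bridge. Hence $\Delta$ converges weakly in $\|\cdot\|_{[l]}$ to a tight limit.

The central limit theorem for stationary ergodic martingale differences gives joint convergence with $n^{-1/2}\sum w_t(\ep_t,\zeta_t)$. Finally, $X_n$ can be approximated in probability, uniformly in $n$, by a function of the last $N$ innovations. Deleting the last $N$ summands changes the normalised sums by $o_p(1)$ and makes them independent of that function. This proves independence in the limit. \qed

\subsection{Structure and moments of the forecast model}

For $k<t$, define the impulse responses by
\[
\pi_{k,t}=a_{t-k}+\sum_{k<j<t}a_{t-j}|\eta_j|\pi_{k,j}.
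\]
They depend only on the $|\eta_j|$ with $k<j<t$. Let $U_k=\sum_{k<t\le h}\pi_{k,t}\eta_t$ and $\bar U_k=\sum_{k<t\le h}\pi_{k,t}|\eta_t|$. Write $S[k,x]$ for $S_h$ with $\eta_k$ replaced by $x$, and $S^k=S[k,0]$. By linearity of (\ref{fm}),
\begin{equation}\label{lin}
s_t=b_t+\sum_{k<t}b_k|\eta_k|\pi_{k,t},\qquad S[k,x]=S^k+s_k(x+|x|U_k).
\end{equation}
The variables $s_k$, $\eta_k$ and $U_k$ are independent.

Put $P_0=1$ and $P_j=|\eta_{t-j}|\pi_{t-j,t}$. With $\eta=\ep$, the stationary volatility is $a_0\sum_{j\ge0}P_j$. Indeed, this series is at most $\sigma_t$ by iteration, and it is itself a stationary solution.

\begin{lem}\label{stab}
Suppose that A1--A2 hold and $\E Y_t^2<\infty$.

(a) For i.i.d.\ $\eta_t$, $M_{ij}=\E P_iP_j$ is a polynomial with nonnegative coefficients in $(\theta,\E|\eta|,\E\eta^2)$. Near $(\theta_0,\mu,\kappa)$, both $M_{ij}$ and its gradient are $O(\rho^{i+j})$. Moreover
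\begin{equation}\label{var}
\E s_t^2=\sum_{0\le i,j<t}b_{t-i}b_{t-j}M_{ij},\qquad v=\kappa a_0^2\sum_{i,j\ge0}M_{ij}.
\end{equation}

(b) If also $\E\ep^4<\infty$, there is $r\in(2,3]$ with the following property. Let $\theta$ be close enough to $\theta_0$. Let the $\eta_t$ be independent, with uniformly bounded fourth moments and laws close enough to $F$ in total variation. Then $\|\pi_{k,t}\|_r\le C\rho^{t-k}$.
\end{lem}

\begin{proof}
Write (\ref{garch}) in companion form $y_{t+1}=\beta_0e_1+A(\ep_t)y_t$, where $y_t$ collects $\sigma_t$ and the required lags of $\sigma$ and $|Y|$. The matrix $A(x)$ is nonnegative and affine in $|x|$. Let $\Pi_N=A(\ep_{-1})\cdots A(\ep_{-N})$. Then $0\le\Pi_Ny_{-N}\le y_0\in L^2$ and $\Pi_Ny_{-N}\to0$ almost surely, so this convergence holds in $L^2$. By Jensen's inequality given $\Pi_N$, also $\Pi_N\E y_0\to0$ in $L^2$. The entries of $\E y_0$ are positive, so $\E\|\Pi_N\|^2<1$ for some $N$.

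Now $\pi_{k,t}\le C\|A(\eta_{t-1})\cdots A(\eta_{k+1})\|$. Splitting the product into independent blocks of length $N$ gives $M_{ij}\le C\rho^{i+j}$ at the true values. The variable $P_j$ is affine in each $|\eta_k|$, with nonnegative coefficients. So $M_{ij}$ is a polynomial as claimed, of degree at most $2(i+j)$. Multiplying its arguments by at most $1+\iota$ multiplies it by at most $(1+\iota)^{2(i+j)}$, and its gradient is at most $C(i+j)M_{ij}$. Together with (\ref{lin}), this proves (a).

For (b), note that $\|\Pi_N\|\le C\prod_{t\le N}(1+|\ep_{-t}|)$. By uniform integrability, $\E\|\Pi_N\|^r$ stays below a constant less than one for some $r>2$ and all the stated perturbations. The block argument applies again.
\end{proof}

\subsection{A perturbation result}

The next result is deterministic. In it $\delta=n^{-1/2}$, and $n$ may run through any subsequence.

\begin{prop}\label{pert}
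Suppose that A1--A2 hold. Consider forecast models $(b^n,\theta_0,F)$ and $(\hat b^n,\theta_n,F_n)$ with the following properties.
\begin{enumerate}
\item[(i)] $b^n_t\ge a_0(\theta_0)$, $\lim_tb^n_t=a_0(\theta_0)$ and $\lim_t\hat b^n_t=a_0(\theta_n)$. In the supremum norm, $b^n\to b$ and $(\hat b^n-b^n)/\delta\to\dot b$. Also $(\theta_n-\theta_0)/\delta\to\dot\theta$.
\item[(ii)] $(F_n-F)/\delta\to\dot F$ in $\|\cdot\|_{[l]}$, with $\dot F$ continuous. The moments $\int|x|^{2l}dF_n$ are bounded, and $F_n^\circ\to F$ in total variation.
\end{enumerate}
Let $\alpha_n\to\alpha\in(0,1)$ and
\[
z_n=\delta^{-1}h_n^{-1/2}\big\{R_{h_n,\alpha_n}(\hat b^n,\theta_n,F_n)-R_{h_n,\alpha_n}(b^n,\theta_0,F)\big\}.
\]

(a) If $l=1$ and $h_n=h$, then $z_n\to h^{-1/2}\{\dot R+\int\psi\,d\dot F\}$. Here $\dot R$ is the derivative of $R_{h,\alpha}(b,\theta_0,F)$ in the direction $(\dot b,\dot\theta)$, and the integral is defined by (\ref{inner}) below.

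(b) If $l=2$, B1--B2 hold, each $F_n$ has mean zero and $h_n\to\infty$, then $z_n\to R_\alpha(\mathcal N)\dot v/(2\sqrt v)$, where
\[
\dot v=(\partial_\theta v)^T\dot\theta-\partial_\mu v\int\sgn(x)\dot F(x)\,dx-2\partial_\kappa v\int x\dot F(x)\,dx
\]
with improper integrals. Also $h_n^{-1/2}R_{h_n,\alpha_n}(b^n,\theta_0,F)\to\sqrt vR_\alpha(\mathcal N)$.
\end{prop}

\begin{proof}
\emph{Reduction to distribution functions.} In the first model, let $G_n(z)=P(S_h/\sqrt h\le z)$ and $L_n(z)=\E(z-S_h/\sqrt h)_+$, with $h=h_n$. Define $\hat G_n,\hat L_n$ likewise in the second. It suffices to prove that, locally uniformly and with continuous limits,
\begin{equation}\label{goal}
G_n'\to g,\qquad(\hat G_n-G_n)/\delta\to\dot G,\qquad(\hat L_n-L_n)/\delta\to\dot L,
\end{equation}
where $g$ is a density that is positive at its $\alpha$-quantile $Q$.

Indeed, the $\alpha_n$-quantile $Q_n$ of $G_n$ then tends to $Q$, and for each $y$,
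\[
\hat G_n(Q_n+\delta y)=\alpha_n+\delta\{g(Q)y+\dot G(Q)+o(1)\}.
\]
So the quantile $\hat Q_n$ of $\hat G_n$ satisfies $(\hat Q_n-Q_n)/\delta\to-\dot G(Q)/g(Q)$. By (\ref{es}), the difference of the expected shortfalls lies between the values of $-(\hat L_n-L_n)/\alpha_n$ at $Q_n$ and at $\hat Q_n$. Divided by $\delta$, it tends to $-\dot L(Q)/\alpha$.

\emph{Reduction to $F_n^\circ$.} We use the fact that an undersmoothed density can be consistent while its distribution function stays very close to the unsmoothed one; compare Bickel and Ritov (2003). We have
\[
F_n(x-n^{-4/5})\le F_n^\circ(x)\le F_n(x+n^{-4/5}),\qquad\int(1+|x|)|F_n^\circ-F_n|\le Cn^{-4/5}.
\]
Hence $\Delta=\Delta_n=(F_n^\circ-F)/\delta$ also tends to $\dot F$ in $\|\cdot\|_{[l]}$.

Couple the innovations so that $|\eta_t^\circ-\eta_t|\le n^{-4/5}$. By linearity,
\[
s_t^\circ-s_t=\sum_{k<t}s_k(|\eta_k^\circ|-|\eta_k|)\pi^\circ_{k,t}.
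\]
It follows that $\|S_h^\circ-S_h\|_2\le Cn^{-4/5}\sqrt h$. For fixed $h$ this is the triangle inequality. In case (b) it follows from Lemma \ref{stab}(a), since $S_h^\circ-S_h$ is a martingale.

Thus $\hat L_n^\circ-\hat L_n=o(\delta)$. For each $\iota>0$,
\[
P(|S_h^\circ-S_h|>\iota\delta\sqrt h)=O(n^{-3/5})=o(\delta),
\]
so $\hat G_n(z)$ lies between $\hat G_n^\circ(z\pm\iota\delta)$ up to $o(\delta)$. Letting $\iota\to0$ shows that (\ref{goal}) for $F_n^\circ$ implies (\ref{goal}) for $F_n$. From now on the second model has innovation law $F_n^\circ$.

With $\Xi=(z-S_{h-1})/s_h$ and $\eta_h\sim F$, we have $P(S_h\le z)=\E F(\Xi)$, and $S_h$ has density $\E[f(\Xi)/s_h]$. For a derivative $\partial$ with respect to a parameter or an earlier innovation,
\begin{equation}\label{dF}
\partial F(\Xi)=-s_h^{-1}\{f(\Xi)\,\partial S_{h-1}+\Xi f(\Xi)\,\partial s_h\}.
\end{equation}

\medskip\noindent\textbf{Proof of (a).} We omit the constant factor $\sqrt h$. The density is jointly continuous in $(z,b)$. It is positive on the image of $\{f>0\}^h$ under $S_h$. This image is an open interval of full measure, so it contains every quantile.

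First change $(b^n,\theta_0)$ to $(\hat b^n,\theta_n)$, keeping $F$. The derivative of $\E(z-S_h)_+$ is $-\E[I(S_h\le z)\,\partial S_h]$. Both this derivative and the mean of (\ref{dF}) are continuous in $(z,b,\theta)$, by dominated convergence with bound $C\prod(1+|\eta_t|)$. This produces the term $\dot R$.

Next change the law of $\eta_k$ from $F$ to $F_n^\circ$, one $k$ at a time. By (\ref{lin}), the set $O_k=\{x:S[k,x]\le z\}$ is a union of at most two intervals. Divided by $\delta$, the $k$-th changes in $G$ and in $L$ are the means of
\begin{equation}\label{inner}
\int_{O_k}d\Delta(x)\qquad\text{and}\qquad s_k\int_{O_k}(1+\sgn(x)U_k)\Delta(x)\,dx .
\end{equation}
These are finite sums of increments of $\Delta$ and of $I_0\Delta$. They are bounded by $C(1+s_k)(1+|U_k|)\|\Delta\|_{[1]}$, which is bounded in $L^2$. So we may replace $\Delta$ by $\dot F$. By convergence in total variation, we may then replace the law of every other innovation by $F$.

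The functions $\dot F$ and $I_0\dot F$ are continuous on $[-\infty,\infty]$, and $\dot F(\pm\infty)=0$. Hence the expressions (\ref{inner}) with $\dot F$ are continuous in $(z,S^k,s_k,U_k)$ wherever $|U_k|\ne1$. That holds almost surely: $U_h=0$, and for $k<h$, $U_k$ is affine in $\eta_h$ with almost surely positive slope. Dominated convergence gives (\ref{goal}) and the stated limit.

\medskip\noindent\textbf{Proof of (b).} For $\lambda\in[0,1]$, interpolate linearly between $(b^n,\theta_0)$ and $(\hat b^n,\theta_n)$. Let $\eta_t\sim F+\lambda\delta\Delta$ for $t<h$, but keep $\eta_h\sim F$ until Step 6. Write $S=S_h$ and $\chi_\lambda(u)=\E e^{iuS}$. A dot on a random variable means $\delta^{-1}\partial_\lambda$ with the innovations fixed. All bounds and $o(1)$ terms are uniform in $\lambda$ and in the time index, for large $n$.

For the functions $\Psi=e^{iuS}$, $S^2$ and $F(\Xi)$,
\begin{equation}\label{path}
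\delta^{-1}\partial_\lambda\E\Psi=\sum_{k<h}\E\int\Psi|_{\eta_k=x}\,d\Delta(x)+\E\dot\Psi .
\end{equation}
The variable $\dot s_t$ is given by the first formula in (\ref{lin}), with $b_k$ replaced by $(\hat b^n_k-b^n_k)/\delta+\sum_{1\le j<k}\dot a_js_{k-j}|\eta_{k-j}|$. By Lemma \ref{stab}(b) and independence,
\[
\|s_k\|_r+\|\dot s_k\|_r+\|\bar U_k\|_r\le C .
\]
Put $\nu=(r-2)/2$.

Call variables $V_k$ \emph{local} if they are bounded in $L^{r/2}$ and are approximated in $L^{r/2}$, uniformly as $N\to\infty$, by functions of $(\eta_t)_{|t-k|\le N}$. Truncating the geometric series shows that $s_k$, $\dot s_k$ and $U_k$ have this property even in $L^r$. By (\ref{lin}), setting the innovations in such a window to zero changes $S$ and $S^k$ by $O(N)$ in $L^1$, and makes them independent of the window. Hence, for local $V_k$ and $u=\xi/\sqrt h$ with $\xi$ fixed,
\begin{equation}\label{dec}
\E[V_ke^{iuS^k}]=\E V_k\cdot\chi_\lambda(u)+o(1).
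\end{equation}

\emph{Step 1: smoothing by the signs.} Given all the $|\eta_t|$, the $s_t$ are fixed and the signs are independent. Let $\eta$ have one of our innovation densities $f_\lambda$, and put $\varpi=P(\eta>0\mid|\eta|)$. Then
\[
\big|\E[e^{iy\eta}\mid|\eta|]\big|\le\varrho(y,|\eta|):=1-2\varpi(1-\varpi)\sin^2(y\eta)\in[1/2,1].
\]
By A2 we have $f(0)>0$. Since $f_\lambda\to f$ in $L^1$ and $\sin^2(yx)\le\min(y^2,1)$ for $x\in[0,1]$,
\[
1-\E\varrho(y,|\eta|)\ge\int_0^1\min\{f_\lambda(x),f_\lambda(-x)\}\sin^2(yx)\,dx\ge c\min(y^2,1).
\]
The $s_t$ are predictable and bounded below. By successive conditioning, a product of $j$ factors $\varrho(us_t,|\eta_t|)$ with distinct $t$ has mean at most
\[
\tau_j=\exp\{-cj\min(u^2,1)\}.
\]
We let $c$ decrease finitely many times below. If $V$ is a function of $|\eta_1|,\dots,|\eta_{k-1}|$, H\"older's inequality gives
\begin{equation}\label{past}
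|\E[Ve^{iuS_{k-1}}]|\le C\|V\|_{r/2}\,\tau_k .
\end{equation}

Let $\E_k$ integrate over $\eta_{k+1},\dots,\eta_h$, and set
\[
K_k(y)=\E_k\exp\{iu(S^k-S_{k-1}+y+|y|U_k)\}.
\]
This function depends on the past only through absolute values. On $\pm y>0$, its $j$-th derivative has the extra factor $\{iu(1\pm U_k)\}^j$. For $j\le2$, each term in the expansion of that factor involves at most two signs. Omitting two factors $\varrho$ costs at most a factor 4. Since $\bar U_k^2$ is bounded in $L^{r/2}$, conditioning on the absolute values gives
\begin{equation}\label{future}
|K_k^{(j)}(y)|\le C|u|^j\tau_{h-k},\qquad j=0,1,2,\quad y\ne0 .
\end{equation}
On each half-line, the bound on $\|U_k\|_r$ also gives $|K_k''(y)-K_k''(y')|\le Cu^2|u(y-y')|^{r-2}$. Taking the geometric mean with (\ref{future}),
\begin{equation}\label{hold}
|K_k''(y)-K_k''(y')|\le Cu^2|u(y-y')|^\nu\tau_{h-k}.
\end{equation}
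All these bounds remain true if one innovation is frozen at zero.

\emph{Step 2: terms with a centred factor.} Let $V$ be a function of $|\eta_1|,\dots,|\eta_{t-1}|$. Since $\E\eta_t=0$,
\[
\E[V\eta_te^{iuS}]=\E\big[e^{iuS_{t-1}}V\eta_t\{K_t(s_t\eta_t)-K_t(0)\}\big].
\]
Integrate out $\eta_t$, and use (\ref{future}) and (\ref{past}), to get
\begin{equation}\label{c1}
|\E[V\eta_te^{iuS}]|\le C\|V\|_r|u|\tau_h .
\end{equation}
Next, $\E[V\eta_te^{iuS^t}]=\E[V\eta_tS^t]=0$. Put $\tilde V=V\eta_t(S-S^t)=Vs_t\eta_t(\eta_t+|\eta_t|U_t)$. Then $\E\tilde V=\E[V\eta_tS]=O(\|V\|_r)$. From $|e^{iy}-1-iy|\le C|y|^{1+\nu}$,
\[
\E[V\eta_te^{iuS}]=iu\E[\tilde Ve^{iuS^t}]+O(\|V\|_r|u|^{1+\nu}).
\]
If $\|V\|_r$ is bounded, $\tilde V$ is local and $u=\xi/\sqrt h$, then (\ref{dec}) yields
\begin{equation}\label{c2}
\E[V\eta_te^{iuS}]=iu\{\E[V\eta_tS]\,\chi_\lambda(u)+o(1)\}.
\end{equation}
This applies to $V=\dot s_t$. With $S^k$ in place of $S$, it also applies to $V=s_k\pi_{k,t}$ for fixed $t-k$.

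\emph{Step 3: the change of one innovation law.} Let $A_k=\E\int e^{iuS[k,x]}d\Delta(x)$. Integration by parts gives
\[
A_k=-\E\Big[e^{iuS_{k-1}}s_k\int K_k'(s_kx)\Delta(x)\,dx\Big].
\]
Put $M=1/(|u|s_k)$. By (\ref{future}) and (\ref{hold}), for $\pm x>0$,
\[
K_k'(s_kx)=K_k'(0\pm)+s_kxK_k''(0\pm)I(|x|\le M)+O\big(|u|\tau_{h-k}\min\{|x/M|^{1+\nu},1\}\big).
\]
Let $t_n(y)=y\int_{|x|>y}|\Delta_n|$. By Fubini's theorem,
\[
\int\min\{|x/M|^{1+\nu},1\}|\Delta_n|=\frac{1+\nu}M\int_0^1y^{\nu-1}t_n(yM)\,dy .
\]
Define
\[
e(M)=\sup_n\Big\{\int_0^1y^{\nu-1}t_n(yM)\,dy+\sum_\pm\Big|\int_{\pm x>M}x\Delta_n(x)\,dx\Big|\Big\}.
\]
The sequence $\Delta_n$ converges in $\|\cdot\|_{[2]}$, and each $x\Delta_n$ is integrable. So $e$ is bounded and $e(M)\to0$ as $M\to\infty$.

Put $\dot\mu=\int|x|\,d\Delta$ and $\dot\kappa_\pm=\int_{\pm x>0}x^2d\Delta$, which are bounded. \emph{The zero-mean constraint gives $\int\Delta(x)\,dx=0$}, so only the part of $K_k'(0\pm)$ that contains $U_k$ survives. We obtain
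\begin{multline}\label{Ak}
A_k=iu\dot\mu\sum_{k<t\le h}\E[s_k\pi_{k,t}\eta_te^{iuS^k}]-\frac{u^2}2\sum_\pm\dot\kappa_\pm\E[s_k^2(1\pm U_k)^2e^{iuS^k}]\\
+\E[e^{iuS_{k-1}}V],
\end{multline}
where $V$ is a function of the past absolute values and $|V|\le Cu^2\tau_{h-k}s_k^2e(M)$.

Apply (\ref{c1}) to the first sum, with $\eta_k$ frozen and $\|s_k\pi_{k,t}\|_r\le C\rho^{t-k}$. Apply (\ref{future}) and (\ref{past}) to the other terms. This gives $|A_k|\le Cu^2\tau_h$ for all $u$.

Now let $u=\xi/\sqrt h$. The last term of (\ref{Ak}) is $o(u^2)$, by uniform integrability of $s_k^2$. Apply (\ref{c2}) to the first sum, whose terms are dominated geometrically, and (\ref{dec}) to the second. By (\ref{lin}),
\[
\int S[k,x]^2d\Delta(x)=2\dot\mu s_kU_kS^k+s_k^2\sum_\pm\dot\kappa_\pm(1\pm U_k)^2 .
\]
Therefore
\[
A_k=-\frac{u^2}2\Big\{\chi_\lambda(u)\,\E\int S[k,x]^2d\Delta(x)+o(1)\Big\},
\]
and the expectation on the right is bounded.

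\emph{Step 4: summation.} For $\Psi=e^{iuS}$, the last term of (\ref{path}) is $iu\sum_t\E[\dot s_t\eta_te^{iuS}]$, which Step 2 covers. Hence $|\delta^{-1}\partial_\lambda\chi_\lambda(u)|\le Chu^2\tau_h$ for all $u$. For $u=\xi/\sqrt h$, comparison with (\ref{path}) for $\Psi=S^2$ gives
\[
\delta^{-1}\partial_\lambda\chi_\lambda(u)=-\frac{\xi^2}{2h}\,\chi_\lambda(u)\,\delta^{-1}\partial_\lambda\E S^2+o(1),\qquad\delta^{-1}\partial_\lambda\E S^2=O(h).
\]
We have $\E S^2=\sum_t\E\eta_t^2\,\E s_t^2$. By (i), (\ref{var}) and dominated convergence,
\[
\E S^2/h\to v,\qquad\big(\E S^2|_{\lambda=1}-\E S^2|_{\lambda=0}\big)/(\delta h)\to\dot v .
\]
The $s_t^2$ are local, so they obey the weak law of large numbers. Lyapunov's condition holds with exponent $r$. The martingale central limit theorem thus gives $\chi_\lambda(\xi/\sqrt h)\to e^{-v\xi^2/2}$ uniformly in $\lambda$. Since second moments are bounded, this proves the last assertion of (b).

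Put $\Gamma_n(\xi)=\delta^{-1}(\chi_1-\chi_0)(\xi/\sqrt h)$. Integrating over $\lambda$,
\begin{equation}\label{Gam}
\Gamma_n(\xi)\to-\tfrac12\dot v\xi^2e^{-v\xi^2/2},\qquad|\Gamma_n(\xi)|\le C\xi^2e^{-c\min(\xi^2,h)}.
\end{equation}

\emph{Step 5: Fourier inversion.} Let $\mathcal G(z)$ be $\delta^{-1}$ times the change in $P(S\le z)$ between $\lambda=0$ and $\lambda=1$. Use (\ref{path}) with $\Psi=F(\Xi)$, integrate by parts in $x$, and apply (\ref{dF}). The derivatives of $S_{h-1}$ and $s_h$ in $\eta_k$ are bounded in $L^1$, uniformly in the value of $\eta_k$. Their dotted versions are $O(h)$ in $L^1$, and $\int|\Delta|\le C$. Hence
\[
|\mathcal G(z)-\mathcal G(z')|\le Ch\,\omega(|z-z'|).
\]

Let $\phi$ be a Schwartz function with integral one whose Fourier transform $\hat\phi$ is supported in $[-1,1]$. Put $T=e^{ch/3}$, with $c$ as in (\ref{Gam}), and $\phi_T(z)=T\phi(Tz)$. By B2,
\[
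\sup|\mathcal G-\mathcal G*\phi_T|\le Ch\,\omega(1/T)\to0 .
\]
On the other hand,
\[
(\mathcal G*\phi_T)(z\sqrt h)=\frac1{2\pi}\int e^{-i\xi z}\,\frac{i\Gamma_n(\xi)}\xi\,\hat\phi\Big(\frac\xi{T\sqrt h}\Big)d\xi .
\]
The range $|\xi|>\sqrt h$ contributes $O(hT^2e^{-ch})=o(1)$. On the remaining range, dominated convergence applies by (\ref{Gam}). So $\mathcal G(z\sqrt h)\to\dot v\,\partial_vP(\sqrt v\mathcal N\le z)$ uniformly in $z$.

The corresponding change in $\E(z-S)_+$ is $\mathcal L(z)=\int_{-\infty}^z\mathcal G$. It is integrable, because the two laws have equal means and finite variances, and its Lipschitz constant is $O(1)$. The same argument, with $-\Gamma_n(\xi)/\xi^2$ in the integral, gives $h^{-1/2}\mathcal L(z\sqrt h)\to\dot v\,\partial_v\E(z-\sqrt v\mathcal N)_+$ uniformly.

Finally, at $\lambda=0$ the density of $S$ has modulus of continuity at most $C\omega$, and $|\chi_0|\le C\tau_h$. The same smoothing shows that $G_n'$ converges uniformly to the density of $\sqrt v\mathcal N$.

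\emph{Step 6: the last innovation.} At $\lambda=1$, change the law of $\eta_h$ to $F_n^\circ$. This changes $P(S\le z)$ by $\delta\E\Delta(\Xi)$. The variables $s_h$ are tight and $S_{h-1}/\sqrt h\Rightarrow\sqrt v\mathcal N$, so $\sup_zP(|\Xi|\le M)\to0$ for every fixed $M$. Since $\Delta$ converges uniformly to a function that vanishes at infinity, the change is $o(\delta)$ uniformly in $z$. The change in $\E(z-S)_+$ is $\delta\E[s_h\int_{-\infty}^\Xi\Delta]=O(\delta)=o(\delta\sqrt h)$.

This proves (\ref{goal}). The limits are those of a normal law whose variance moves in the direction $\dot v$, so $z_n\to R_\alpha(\mathcal N)\dot v/(2\sqrt v)$.
\end{proof}

\subsection{Proof of Theorem \ref{fixed} and Theorem \ref{main}}

The second derivatives of $b^{(n)}(\theta)$ are bounded near $\theta_0$ by $C(1+\sum_{j\ge0}\rho^j|Y_{n-j}|)=O_p(1)$. Hence, in the supremum norm,
\begin{equation}\label{state}
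\sqrt n\{\tilde b^{(n)}(\hat\theta)-b^{(n)}(\theta_0)\}=\sqrt n(\hat\theta-\theta_0)^T\partial_\theta b^{(n)}(\theta_0)+o_p(1).
\end{equation}
Use Lemma \ref{res} with $l=1$ for Theorem \ref{fixed} and $l=2$ for Theorem \ref{main}. By Prohorov's theorem, every subsequence has a further subsequence along which all the quantities in that lemma and in (\ref{state}) converge jointly in law. By the almost sure representation theorem (van der Vaart and Wellner, 1996, Section 1.10), we may assume that they converge almost surely. Proposition \ref{pert} then applies to almost every outcome, with $\dot b=\dot\theta^T\partial b$. It shows that
\[
Z_n(R,h_n,\alpha_n)\to Z(R,h,\alpha)\quad\text{whenever}\quad(h_n,\alpha_n)\to(h,\alpha),
\]
also along subsequences. Here $Z$ denotes the limit in the proposition, and $h=\infty$ is allowed in Theorem \ref{main}. The index set $(\mathbb N\cup\{\infty\})\times\mathcal A$ is compact. It follows that $Z$ is continuous on it and that the convergence is uniform. The assertions about $h\to\infty$ follow with $W=\dot v/(2v)$.

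It remains to identify the law of $Z$. Given $X$, it is a continuous linear function of $(\dot\theta,\dot F)$, hence centred Gaussian. The model $((1+\delta)b,\theta_0+\delta\bar\theta,F((1+\delta)\,\cdot))$ generates the same law of $S_h$ as $(b,\theta_0,F)$, and $\bar\theta^T\partial b=b$. Applying the proposition to this pair gives
\[
\int\psi\,d\{xf(x)\}=-\nabla^T\bar\theta,
\]
and likewise for $\psi_\infty$ and $\partial_\theta v$. The functional $\int\psi\,d\dot F$ is an average of point evaluations of $\dot F$ and $I_j\dot F$. By Fubini's theorem, covariances may therefore be computed by applying it to the summand in (\ref{expF}). This gives (\ref{IF}) and the formula for $\Var W$.

For equal weights, the term with $\kappa^{-1}$ is absent from (\ref{expF}). Part (a) of the proposition does not require mean zero, so the proof is otherwise the same. \qed

\subsection{Proof of Corollary \ref{band}}

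We use joint convergence with finitely many replicates, as in B\"ucher and Kojadinovic (2019). Given the data, $n^{-1/2}\sum(w_t-1)(\hat\zeta_t-\zeta_t)$ has variance $o_p(1)$. So the replicated parameter satisfies A3 with $w_t\zeta_t$, and the weighted form of Lemma \ref{res} applies.

The sums with multipliers $1,w_t^1-1,\dots,w_t^B-1$ are uncorrelated and have equal covariances. Their joint limit thus consists of independent copies of $(\dot\theta,\dot F)$, independent of $X$. By the preceding proof and linearity, $Z_n$ and the processes $\sqrt{n/h}(\hat R^j-\hat R)$ converge jointly to $B+1$ processes that are i.i.d.\ copies of $Z$ given $X$.

The process $Z$ is not degenerate. In the combination $\ES_\alpha(\ep)\Upsilon(Q,1,\alpha)-Q_\alpha(\ep)\Upsilon(\ES,1,\alpha)$, the terms in $\zeta_1$ cancel. What remains is a function of $\ep_1$ with a jump at $Q_\alpha(\ep)$, where $f>0$.

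The norm of a nonzero centred Gaussian element of a separable Banach space has a continuous distribution (Davydov et al., 1998, Theorem 11.1). So the $B+1$ limiting suprema are exchangeable and have no ties. The rank of the first is uniform, which proves the claim. \qed

\subsection{Proof of Theorem \ref{nec}}

Write $\ES_h$ and $\ES_h'$ for the targets under the true model and under a local alternative, both as functions of $(Y_t)_{t\le n}$.

\emph{Sufficiency.} Suppose that B1 holds, and put $\Delta_n(x)=\int_{-\infty}^xd_nf$. Along a subsequence, $\sqrt n(\theta_n-\theta_0)$ converges and $d_n$ converges weakly in $L^2(F)$. The values of $\Delta_n$, $I_0\Delta_n$ and $I_1\Delta_n$ are inner products of $d_n$ with members of the Donsker classes in the proof of Lemma \ref{res}. These classes are totally bounded in $L^2(F)$, so the three functions converge uniformly. Also $\Delta_n^2\le F(1-F)$, so (\ref{tail}) gives convergence in $\|\cdot\|_{[2]}$.

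The other conditions of Proposition \ref{pert} are immediate. As in the proof of Theorem \ref{main}, it gives $\sup_h\sqrt{n/h}\,|\ES_h'-\ES_h|=O_p(1)$ under the true model. Each $\ES_h$ is negative, and $\ES_h/\sqrt h$ has a negative limit. So $\inf_h|\ES_h|/\sqrt h$ is positive, and its law does not depend on $n$. With Theorem \ref{main}, the supremum of the relative errors of (\ref{est}) with respect to $\ES_h'$ is $O_p(n^{-1/2})$ under the true model. By contiguity, the same holds under the alternative.

\emph{Necessity.} Suppose that an estimator satisfies (\ref{rel}) under the true model and under a local alternative. By contiguity, under the alternative,
\begin{equation}\label{contra}
\sup_h|\ES_h'/\ES_h-1|=O_p(n^{-1/2}).
\end{equation}
The same implication holds with $o_p(1)$ in both places. We contradict it in two cases.

\emph{Case 1: $\E Y_t^2<\infty$ and $\E\ep_t^4=\infty$.} Consider the smooth compactly supported functions $d$ that are orthogonal in $L^2(F)$ to $1$, $x$ and $|x|$. On this space, $d\mapsto\int x^2d(x)f(x)\,dx$ is unbounded in the $L^2(F)$ norm. Otherwise, as the space is the kernel of finitely many bounded functionals, it would be bounded on all smooth compactly supported functions, forcing $x^2\in L^2(F)$.

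We can therefore choose admissible $d_n$ in this space such that $m_n=\int x^2d_nf\to\infty$ and $m_n=o(\sqrt n)$. Take $\theta_n=\theta_0$. The likelihood ratio has second moment at most $(1+1/n)^{n+m}=O(1)$, so this is a local alternative. It leaves $\mu$ unchanged and raises $\kappa$ to $\kappa_n=\kappa+m_n/\sqrt n$.

Fix a large $n$. In both forecast models, Lemma \ref{stab}(a) and $b_t\to a_0$ show that $s_t$ differs from its stationary version by $o(1)$ in $L^2$. By the stationary martingale central limit theorem, $S_h/\sqrt h$ has normal limits, with variances $v$ and $v_n$. Second moments are bounded, so the expected shortfalls converge too. By (\ref{var}) and the monotonicity of $M_{ij}$,
\[
\lim_{h\to\infty}\ES_h'/\ES_h=\sqrt{v_n/v}\ge\sqrt{\kappa_n/\kappa}.
\]
This contradicts (\ref{contra}), because $m_n\to\infty$.

\emph{Case 2: $\E Y_t^2=\infty$.} Keep $F$, and multiply every $\gamma_j$ by $1+\iota$. By Scheff\'e's theorem, we can choose $\iota=\iota_n\in(0,1/n)$ so small that the laws of $(Y_t)_{t\le n}$ are within $1/n$ in total variation. It suffices to show that $\ES_h'/\ES_h\to\infty$ as $h\to\infty$, for each $\iota>0$ and each state.

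We first claim that, with constants depending only on $F$ and $\alpha$,
\begin{equation}\label{equiv}
cN_h\le|\ES_\alpha(S_h)|\le CN_h,\qquad N_h=\E\Big(\sum_{t\le h}s_t^2\Big)^{1/2}.
\end{equation}
The function $\alpha\mapsto-\alpha\ES_\alpha(S_h)$ is concave, vanishes at 0 and 1, and has maximum $\E|S_h|/2$. So $|\ES_\alpha(S_h)|$ is comparable to $\E|S_h|$. Lenglart's inequality gives $\E|S_h|\le3\sqrt\kappa N_h$.

For the lower bound, redraw the signs independently given the $|\eta_t|$, and call the resulting sum $\tilde S_h$. It has the same law as $S_h$. Let $V_t$ be $\min(\eta_t^2,1)$ if the $t$-th sign changed, and zero otherwise. The $V_t$ are i.i.d., each is independent of the past, and $\E V_1>0$ because $f(0)>0$. Given the absolute values and the set of changed signs, $S_h-\tilde S_h$ is a Rademacher sum. Khintchine's inequality gives
\[
2\E|S_h|\ge\E|S_h-\tilde S_h|\ge c\,\E\Big(\sum_{t\le h}s_t^2V_t\Big)^{1/2}.
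\]
Put $x_t=(\sum_{j\le t}s_j^2)^{1/2}$, which is predictable, and $y_t=(\sum_{j\le t}s_j^2V_j)^{1/2}\le x_t$. Then $y_t-y_{t-1}\ge V_t(x_t-x_{t-1})$, so $\E y_h\ge\E V_1\cdot N_h$. This proves (\ref{equiv}).

Next, $N_h/\sqrt h\to\infty$. Indeed, $s_t\ge a_0\sum_{j\le N}P_j$ for $t>N$. The right side is stationary and ergodic in $t$, and its second moment increases to $\E\sigma_t^2=\infty$ as $N\to\infty$. The ergodic theorem and Fatou's lemma give the assertion.

Finally, write $s_t=\sum_{i\ge0}s_t^{[i]}$, where $s_t^{[0]}=b_t$ and $s_t^{[i]}=\sum_{1\le j<t}a_j|\eta_{t-j}|s_{t-j}^{[i-1]}$. For each $i$, $\sup_t\|s_t^{[i]}\|_2<\infty$. Under the alternative, $b$ does not decrease and every $a_j$, $j\ge1$, is multiplied by $1+\iota$. So $s_t'\ge(1+\iota)^L\sum_{i\ge L}s_t^{[i]}$ for every $L$, and the triangle inequality gives
\[
N_h'\ge(1+\iota)^L(N_h-C_L\sqrt h).
\]
Hence $\liminf_hN_h'/N_h\ge(1+\iota)^L$ for every $L$. By (\ref{equiv}), $\ES_h'/\ES_h\to\infty$. \qed

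\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barone-Adesi, G., Giannopoulos, K., Vosper, L., 1999. VaR without correlations for portfolios of derivative securities. Journal of Futures Markets 19, 583--602.

Berkes, I., Horv\'ath, L., 2003. Limit results for the empirical process of squared residuals in GARCH models. Stochastic Processes and their Applications 105, 271--298.

Berkes, I., Horv\'ath, L., Kokoszka, P., 2003. GARCH processes: structure and estimation. Bernoulli 9, 201--227.

Beutner, E., Heinemann, A., Smeekes, S., 2024. A residual bootstrap for conditional Value-at-Risk. Journal of Econometrics 238, 105554.

Bickel, P.J., Ritov, Y., 2003. Nonparametric estimators which can be ``plugged-in''. Annals of Statistics 31, 1033--1053.

Bougerol, P., Picard, N., 1992. Stationarity of GARCH processes and of some nonnegative time series. Journal of Econometrics 52, 115--127.

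B\"ucher, A., Kojadinovic, I., 2019. A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. Journal of Theoretical Probability 32, 1145--1165.

Davydov, Y.A., Lifshits, M.A., Smorodina, N.V., 1998. Local Properties of Distributions of Stochastic Functionals. American Mathematical Society.

Engle, R.F., Manganelli, S., 2004. CAViaR: conditional autoregressive value at risk by regression quantiles. Journal of Business \& Economic Statistics 22, 367--381.

Fernandes, M., Henriques, V., Mendes, E.F., 2026. Estimation risk in conditional expectiles. arXiv:2609.02673.

Francq, C., Zako\"ian, J.-M., 2004. Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. Bernoulli 10, 605--637.

Francq, C., Zako\"ian, J.-M., 2015. Risk-parameter estimation in volatility models. Journal of Econometrics 184, 158--173.

Freedman, D.A., 1975. On tail probabilities for martingales. Annals of Probability 3, 100--118.

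Gao, F., Song, F., 2008. Estimation risk in GARCH VaR and ES estimates. Econometric Theory 24, 1404--1424.

Linton, O., Shang, D., Yan, Y., 2012. Efficient estimation of conditional risk measures in a semiparametric GARCH model. cemmap Working Paper CWP25/12.

Ma, Y., Peng, H., Zhang, F., 2026. Conditional expectile-based value-at-risk: semiparametric estimation and inference. arXiv:2611.02716.

M\"uller, U.U., Schick, A., Wefelmeyer, W., 2006. Efficient prediction for linear and nonlinear autoregressive models. Annals of Statistics 34, 2496--2533.

Owen, A., 1990. Empirical likelihood ratio confidence regions. Annals of Statistics 18, 90--120.

Rockafellar, R.T., Uryasev, S., 2002. Conditional value-at-risk for general loss distributions. Journal of Banking \& Finance 26, 1443--1471.

Taylor, J.W., 2008. Estimating value at risk and expected shortfall using expectiles. Journal of Financial Econometrics 6, 231--252.

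van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer.

Wang, C.S., Zhao, Z., 2016. Conditional Value-at-Risk: semiparametric estimation and inference. Journal of Econometrics 195, 86--103.

Wu, S., Zhang, Y., Zhao, J., Shen, L., 2018. Conditional tail-related risk estimation using composite asymmetric least squares and empirical likelihood. arXiv:1807.01666.

Xiao, Z., Koenker, R., 2009. Conditional quantile estimation for generalized autoregressive conditional heteroscedasticity models. Journal of the American Statistical Association 104, 1696--1712.

\endgroup
\end{document}
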